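\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\title{The smallest set of a Gaussian measure has a hole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mass localization selects, among the closed sets of probability at least $1-\alpha$, one whose packing numbers $\mathcal{M}(A,t)$ are as small as possible. We ask whether this set is a ball when the measure is Gaussian. For the sizes $\int_0^\infty(\mathcal{M}(A,t)-1)t^{s-1}dt$ on $\R^d$, with $s>d\geq 2$, it never is. When $d\geq 3$ and $s$ is large, every smallest set is exactly a round spherical shell, whatever the covariance. It omits the mode, and the radius of the hole is governed by the optimal kissing configurations. In the plane, for $\alpha\leq 1/5$ and $s$ large, no smallest set of the standard Gaussian measure is even symmetric about the origin. A main tool is a form of the isodiametric inequality with linear stability.
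\end{abstract}

\tableofcontents

\section{Introduction}

Let $\mu$ be a probability measure on a metric space and let $0<\alpha<1$. The article \cite{LG} localizes the mass of $\mu$ by minimizing a size function over the closed sets of probability at least $1-\alpha$. Its concrete sizes are built from packing numbers, the running example being $\int_0^1\mathcal{M}(A,t)t\,dt$ on the line. It proves existence and consistency of the minimizers, and presents them as an analogue of level sets. It also mentions the centered ball as the natural smallest set for the standard Gaussian measure. We ask whether the method actually returns this ball and, if not, what it returns.

For the older methods the answer is immediate. Minimum volume sets and excess mass sets \cite{Har,Pol} are level sets of the density. Trimmed $k$-means \cite{CGM} give unions of balls. For packing numbers, the question is an isoperimetric problem for a functional which cannot be evaluated even on a disc. To our knowledge it has not been studied. Three lines of work are close to it.

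The first one concerns the diameter, which is the scale at which the packing number drops to one. Balls minimize it at given volume. The article \cite{MPP} shows that a set whose diameter is within $\eps$ of the minimum differs from a ball by a volume $O(\sqrt{\eps})$, and that this exponent is sharp.

The second one maximizes the volume under a bound on the packing number at a single scale \cite{Pel,DHKMPV}. For instance, \cite{DHKMPV} proves that two unit discs form the largest planar set without three points at mutual distances greater than $2$.

The third one packs copies of a nearly spherical body in the whole space. Kallus \cite{Kal} shows that the ball of $\R^3$ is locally the worst symmetric convex body for lattice packing. He rotates an optimal configuration and studies the first variation with spherical harmonics. We borrow this scheme in the proof of Theorem \ref{thm:stab}.

Our problem involves all scales at once, and the sets need not be convex. Both features matter for the answer.

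\subsection{Definitions}

We work in the Euclidean space $\R^d$, with Lebesgue measure $\lambda$. The unit sphere is $\Sp$, its uniform probability is $\sigma$, and $\hat x=x/|x|$. We write $B(z,R)$ for closed balls, $B_R=B(0,R)$, and
\[
S(r,R)=\{x;\ r\leq |x|\leq R\}
\]
for centered \textbf{shells}. The Hausdorff metric is $d_H$.

\subsubsection{Size function}

The packing number $\mathcal{M}(A,t)$ is the largest number of points of $A$ with mutual distances greater than $t$.

\begin{defn}[Smallest sets]
For $s>d$, the \textbf{size} of a nonempty closed set $A$ is
\[
\tau_s(A)=s\int_0^\infty(\mathcal{M}(A,t)-1)\,t^{s-1}dt .
\]
A \textbf{smallest set} is a minimizer of $\tau_s$ among the closed sets with $\mu(A)\geq 1-\alpha$. The family of smallest sets is denoted by $\mathcal{S}^\alpha_s$.
\end{defn}

Unbounded sets have infinite size. Truncated integrals, as in \cite{LG}, are discussed in Section \ref{sec:ex}.

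A \textbf{configuration} is a finite sequence of points, and its \textbf{gap} is $\min_{i\neq j}|x_i-x_j|$. For $A$ compact, $\delta_k(A)$ is the largest gap of $k$ points of $A$, and a configuration attaining it is \textbf{optimal}. Thus $\delta_2$ is the diameter. Since $\mathcal{M}(A,t)\geq k$ if and only if $t<\delta_k(A)$,
\begin{equation}\label{eq:series}
\tau_s(A)=\sum_{k\geq 2}\delta_k(A)^s .
\end{equation}
Series of this kind go back to Whitney \cite{Whi}.

\subsubsection{Kissing configurations}

The kissing number $\kappa$ is the largest number of unit vectors with gap at least $1$. By a \textbf{kissing configuration} we mean $\kappa$ such vectors.

\begin{defn}[Hole constant]
Set
\[
c_d=\min\ \max_{1\leq i\leq\kappa}\ \omega\cdot u_i ,
\]
where the minimum is over all $\omega\in\Sp$ and all kissing configurations $(u_1,\dots,u_\kappa)$.
\end{defn}

We have $c_d>1/2$, since otherwise $\omega$ could be added to the configuration. In the plane, $\kappa=6$ and $c_2=\sqrt3/2$. Our proofs do not require the value of $\kappa$, which is unknown in most dimensions.

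\subsubsection{Measures}

Our main result holds under the following hypothesis, which every nondegenerate centered Gaussian measure satisfies.
\begin{itemize}
\item[(H)] $\mu$ has a density $f=e^{-V}$, where $V$ is even, of class $C^2$, and has a positive definite Hessian at every point.
\end{itemize}
We then define $R_\alpha$ by $\mu(B_{R_\alpha})=1-\alpha$, and set $\bar f(t)=\int f(t\omega)\,d\sigma(\omega)$.

\subsection{Overview of the main result}

For the standard Gaussian measure, the answer depends on the dimension.
\begin{itemize}
\item If $d=1$, the smallest set is the centered interval.
\item If $d\geq2$, it is not a ball, for any $s$ and $\alpha$ (Theorem \ref{thm:ball}).
\item If $d\geq3$ and $s$ is large, it is exactly a shell, with inner radius of order $2^{-s/(d-1)}$ (Theorem \ref{thm:shell}).
\item If $d=2$, $\alpha\leq1/5$ and $s$ is large, it is not symmetric about the origin (Theorem \ref{thm:plane}).
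\end{itemize}
The hole has a simple cause. Every optimal configuration of $\kappa+1$ points in a ball uses the center. A hole of radius $r$ therefore saves a size of order $r$, and costs a mass of order $r^d$ only. Most of the work goes into showing that, for $d\geq3$, no other modification of the ball helps.

\section{First properties}

\subsection{Existence and consistency}

The following facts are instances of the theory of \cite{LG}. A short proof is included for completeness.

\begin{prop}\label{prop:basic}
Let $s>d$. On nonempty compact sets, $\tau_s$ is finite, strictly increasing and continuous for $d_H$. Smallest sets exist for every probability measure. If $\mu$ has a positive density then, almost surely, for any choice of smallest sets $A_n$ of the empirical measures of an i.i.d.\ sample from $\mu$,
\[
\inf_{A\in\mathcal{S}^\alpha_s}d_H(A_n,A)\rightarrow0 .
\]
\end{prop}

\subsection{Balls}

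\begin{rem}[The line]
If $A\subset\R$ is compact, then $x\mapsto\lambda(A\cap(-\infty,x])$ is a $1$-Lipschitz map from $A$ onto $[0,\lambda(A)]$. Intervals thus minimize every $\delta_k$ at given length. Under (H), the unique shortest closed set of mass at least $1-\alpha$ is $[-R_\alpha,R_\alpha]$. It is therefore the unique smallest set.
\end{rem}

This fails in every higher dimension, for every norm and a wide class of weights.

\begin{thm}[A ball is never smallest]\label{thm:ball}
Let $d\geq2$, equip $\R^d$ with any norm, and let $\mu$ have a continuous positive density. Let $w\geq0$ be continuous on $[0,\infty)$, with $w(t)=O(t^{s-1})$ as $t\to0$ for some $s>d$. If $w(R)>0$, then no ball of radius $R$ minimizes $\int_0^\infty(\mathcal{M}(A,t)-1)w(t)\,dt$ among the closed sets with $\mu(A)\geq1-\alpha$. In particular, $\mathcal{S}^\alpha_s$ contains no ball.
\end{thm}

\section{Shape of the minimizers}

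\subsection{Linear stability}

For large $s$, the diameter dominates the series (\ref{eq:series}), so smallest sets are close to balls. This alone cannot give their exact shape. A deformation of amplitude $a$ may raise the diameter by $a^2$ only, while changing the other terms by $a$. The next theorem shows that the first two terms together detect every deformation at first order.

\begin{thm}[Linear stability]\label{thm:stab}
Let $d\geq3$ and $0\leq\eps\leq1$. Let $A\subset\R^d$ be a compact set such that
\[
\lambda(A)\geq\lambda(B_1)-\eps,\qquad\delta_2(A)\leq\delta_2(B_1)+\eps,\qquad\delta_3(A)\leq\delta_3(B_1)+\eps .
\]
Then $\lambda(A\triangle B(z,1))\leq C\eps$ for some $z\in\R^d$, where $C$ depends only on $d$.
\end{thm}

Without the condition on $\delta_3$, the optimal bound is $C\sqrt\eps$ \cite{MPP}. Ellipsoids show that the linear rate cannot be improved. The theorem is false for $d=2$: the bodies $K$ in the proof of Theorem \ref{thm:plane} are counterexamples.

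\subsection{Dimension three and more}

\begin{thm}[Smallest sets are shells]\label{thm:shell}
Let $d\geq3$ and $0<\alpha<1$, and suppose (H). There exists $s_0$ such that, for all $s\geq s_0$, every smallest set is a shell $S(r,R)$ with $r>0$ and $\mu(S(r,R))=1-\alpha$. As $s\to\infty$, uniformly over smallest sets, $R\to R_\alpha$ and $r/r_s\to1$, where
\[
r_s=R_\alpha\left(c_d\,\frac{\bar f(R_\alpha)}{f(0)}\,2^{-s}\right)^{1/(d-1)}.
\]
\end{thm}

No rotation invariance is assumed on $\mu$. Together with Proposition \ref{prop:basic}, the theorem shows that the estimator of \cite{LG} rejects the observations of highest density.

\begin{cor}[The mode is discarded]
Under the same hypotheses, fix $s$ large enough. Almost surely, for all large $n$, no smallest set of the empirical measure meets $B_{r_s/2}$.
\end{cor}

\subsection{The plane}

The restriction on the dimension is necessary.

\begin{thm}[Symmetry breaking]\label{thm:plane}
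Let $\mu$ be the standard Gaussian measure on $\R^2$. Suppose that $\alpha(24+\log(1/\alpha))<6$, which holds for $\alpha\leq1/5$. Then, for all large $s$, no smallest set $A$ satisfies $A=-A$. In particular, there are infinitely many smallest sets.
\end{thm}

In the plane, the hole has to contain a small regular hexagon in every orientation. As in Kakeya's needle problem \cite{Pal}, area is saved by moving the hexagon while it turns. The outer boundary has to follow this motion, and a curve of constant width with sevenfold symmetry does so at a small enough cost.

\section{Examples}\label{sec:ex}

Throughout this section $d\geq3$ and $s$ is large.

\subsection{Examples of measures}

For the standard Gaussian measure,
\[
r_s=R_\alpha\big(c_d\,e^{-R_\alpha^2/2}\,2^{-s}\big)^{1/(d-1)}.
\]
For a general covariance, the level sets are ellipsoids of arbitrary eccentricity, but both boundaries of a smallest set remain exact spheres.

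The proof also applies to the Lebesgue measure. Every compact set of volume $\lambda(B_1)$ with minimal size is a translate of a shell, with inner radius equivalent to $(c_d2^{-s})^{1/(d-1)}$ (see Remark \ref{rem:variants}).

\subsection{Examples of classes and size functions}

If the minimization is restricted to convex sets, then under (H) the unique minimizer is the ball $B_{R_\alpha}$ (see Remark \ref{rem:variants}). The expected answer is thus correct once holes are forbidden.

The truncated size is
\[
s\int_0^T\mathcal{M}(A,t)t^{s-1}dt=T^s+\sum_{k\geq2}\min(\delta_k(A),T)^s .
\]
If $T>2R_\alpha$, then $\tau_s(B_{R_\alpha})<T^s$ for large $s$. Any set which does as well as the ball then has diameter less than $T$. So the truncation does not change the minimizers.

\section{Proofs}

Positive constants $C,c$ may depend on $d$, $\mu$ and $\alpha$. In the proofs of Theorems \ref{thm:stab}, \ref{thm:shell} and \ref{thm:plane}, they never depend on $s$, $k$ or $A$. Besides Blaschke's selection theorem and the basic theory of spherical harmonics, we use three classical results.
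\begin{itemize}
\item \textit{Isodiametric inequality} (see \cite{MPP}). A compact convex set of diameter $2\rho$ has volume at most $\lambda(B_\rho)$, with equality only for balls.
\item \textit{Pr\'ekopa--Leindler inequality} (see \cite{Gar}). If $u,v,w\geq0$ are integrable and $\sqrt{u(x)v(y)}\leq w(\frac{x+y}2)$ for all $x,y$, then $\int u\int v\leq(\int w)^2$.
\item \textit{Semialgebraic functions} (see \cite{vdD}). A function on $(0,1)$ whose graph is defined by polynomial inequalities and real quantifiers is $C^1$, with monotone derivative, on some interval $(0,r_0)$.
\end{itemize}

Set $b_k=\delta_k(B_1)$ and $m=\kappa+1$. The sequence $(b_k)$ is nonincreasing. Comparing volumes gives $b_k\leq4k^{-1/d}$ for any norm. Hence, for each fixed $j\geq2$,
\begin{equation}\label{eq:tail}
\sum_{k\geq j}k\,b_k^{s-1}\leq C_j\,b_j^s\qquad\text{for all }s\geq2d+2 .
\end{equation}
For the Euclidean norm, the inequality $\sum_{i<j}|x_i-x_j|^2\leq k\sum_i|x_i|^2$ gives $b_2=2$, $b_3=\sqrt3$ and $b_4\leq\sqrt{8/3}$. Note also that $|\delta_k(A)-\delta_k(A')|\leq2d_H(A,A')$.

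\begin{proof}[Proof of Proposition \ref{prop:basic}]
Finiteness and continuity follow from (\ref{eq:series}) by dominated convergence. If $x\notin A$, then $\mathcal{M}(A\cup\{x\},t)=\mathcal{M}(A,t)+1$ for small $t$, so $\tau_s$ is strictly increasing.

Sets of mass at least $1-\alpha$ meet a fixed ball of mass greater than $\alpha$. If their sizes are bounded, so are their diameters, and they form a relatively compact family for $d_H$. Moreover, if $A_n\to A$ and $\mu_n\to\mu$ weakly, then $\mu(A)\geq\limsup\mu_n(A_n)$, by the portmanteau theorem applied to closed neighborhoods of $A$. Taking $\mu_n=\mu$ gives existence.

Let now $\mu_n$ be the empirical measures and fix $A\in\mathcal{S}^\alpha_s$. Each set $A+B_{1/j}$ has $\mu$-mass greater than $1-\alpha$, so it is almost surely admissible for $\mu_n$ when $n$ is large. Thus $\limsup\tau_s(A_n)\leq\tau_s(A)$. By the previous paragraph, $(A_n)$ is relatively compact and its limit points are smallest sets.
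\end{proof}

\subsection{Configurations in a shell}

\begin{lem}\label{lem:kiss}
The following hold for any norm, with $\Sp$, $\kappa$ and $b_k$ defined by that norm.
\begin{itemize}
\item[(a)] There is $\gamma>0$ such that $\delta_m(S(r,1))\leq1-\gamma r$ for $0<r\leq1$.
\item[(b)] $b_m=1$, and an optimal configuration of $m$ points in $B_1$ consists of the origin and a kissing configuration. Moreover $b_{m+1}<1$.
\item[(c)] $b_k=\delta_k(\Sp)$ for $k\leq\kappa$.
\end{itemize}
\end{lem}

\begin{proof}
For $0<|x|\leq|y|\leq1$, write $x-y=|x|(\hat x-\hat y)-(|y|-|x|)\hat y$. This gives the classical inequality (compare \cite{FL})
\begin{equation}\label{eq:bow}
|x-y|\leq1-|x|\,(1-|\hat x-\hat y|).
\end{equation}
By definition of $\kappa$, the number $\gamma=1-\delta_m(\Sp)$ is positive. Among $m$ nonzero points, two satisfy $|\hat x-\hat y|\leq1-\gamma$. This proves (a).

Hence $m$ points of $B_1$ with gap at least $1$ include the origin, and the others are unit vectors. Such configurations exist, and their gap is exactly $1$. Any $m+1$ distinct points include $m$ nonzero ones, so $b_{m+1}<1$. This proves (b).

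Let $k\leq\kappa$, so that $b_k\geq\delta_k(\Sp)\geq1$. If $b_k>1$, an optimal configuration avoids the origin. By (\ref{eq:bow}), $|x-y|\geq1$ implies $|\hat x-\hat y|\geq|x-y|$. Projecting on $\Sp$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
After translating and rescaling, the ball is $B_1$ and $w(1)>0$. The size is $\tau=\sum_kW(\delta_k)$, with $W(t)=\int_0^tw$. Set $A_r=(1+Lr^d)S(r,1)$. For a large fixed $L$ and all small $r$, we have $\mu(A_r)\geq\mu(B_1)$. The hypothesis on $w$ gives
\[
\tau(A_r)-\tau(S(r,1))\leq CLr^d\sum_kb_k^s=O(r^d).
\]
By Lemma \ref{lem:kiss}, $\tau(B_1)-\tau(S(r,1))\geq W(1)-W(1-\gamma r)\geq cr$. Since $d\geq2$, it follows that $\tau(A_r)<\tau(B_1)$ for small $r$.
\end{proof}

From now on the norm is Euclidean. Set $\psi(r)=\delta_m(S(r,1))$. This function is nonincreasing and $2$-Lipschitz, with $\psi(0)=1$.

\begin{lem}\label{lem:psi}
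There is $r_0>0$ such that $\psi$ is $C^1$ on $(0,r_0)$, with $\psi'\leq-1/2$, and $\psi'(r)\to-c_d$ as $r\to0$. For $0<r<r_0$, the gap $\psi(r)$ is attained by one point of norm $r$ and $\kappa$ points of norm $1$.
\end{lem}

\begin{proof}
If $\omega$ and $(u_i)$ attain $c_d$, then the configuration $(r\omega,u_1,\dots,u_\kappa)$ shows that $\psi(r)\geq1-c_dr$.

Conversely, let $(x_0,\dots,x_\kappa)$ be optimal in $S(r,1)$, with $x_0$ of least norm, and let $r\to0$. By compactness and Lemma \ref{lem:kiss}(b), $x_0\to0$, and the other points are within $o(1)$ of a kissing configuration. So $\hat x_0\cdot x_i\geq c_d-o(1)$ for some $i\geq1$, and
\[
\psi(r)^2\leq|x_i-x_0|^2\leq1-2(c_d-o(1))|x_0|\leq1-2(c_d-o(1))r .
\]
Thus $\psi(r)=1-c_dr+o(r)$. As $\psi$ is semialgebraic, $\psi'$ exists and is continuous near $0$, and has a limit at $0$. This limit must be $-c_d<-1/2$.

Since $\psi$ is strictly decreasing near $0$, we have $|x_0|=r$. Finally, push $x_1,\dots,x_\kappa$ radially to $\Sp$, one at a time. The derivative of $|x_i-x_j|^2$ with respect to $|x_i|$ is $2(|x_i|-\hat x_i\cdot x_j)\geq1-o(1)$, so the gap does not decrease.
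\end{proof}

The next lemma bounds $\delta_k(A)$ from below without any knowledge of the optimal configurations.

\begin{lem}\label{lem:rot}
Let $d\geq2$, let $A$ be compact and nonempty, and let $z\in\R^d$. Set $q(t)=\sigma\{\omega;\ z+t\omega\notin A\}$.
\begin{itemize}
\item[(a)] If the gap of $(x_1,\dots,x_k)$ exceeds $\delta_k(A)$, then $\sum_iq(|x_i|)\geq1$.
\item[(b)] If $0\leq r\leq2R/3$, then $\delta_k(A)\geq\delta_k(S(r,R))-12k\int_r^Rq(t)\,dt$.
\end{itemize}
\end{lem}

\begin{proof}
In (a), for every rotation $Q$, one of the points $z+Qx_i$ lies outside $A$. Average over $Q$.

For (b), suppose that $\Delta=\delta_k(S(r,R))-\delta_k(A)>0$, and note that $\Delta/12\leq R/6\leq(R-r)/2$. Take an optimal configuration in $S(r,R)$ and $0<u<\Delta/12$. Move each point radially by $u$, outwards if its norm is at most $(r+R)/2$ and inwards otherwise. The points stay in $S(r,R)$, and the gap still exceeds $\delta_k(A)$. Apply (a) and integrate in $u$.
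\end{proof}

\subsection{Stability}

In this subsection $d\geq3$. For $h$ continuous on $\Sp$, let $Ph(\omega)$ be the mean of $h$ over $\{\omega'\in\Sp;\ \omega\cdot\omega'=-1/2\}$. The operator $P$ is a contraction of $L^1(\sigma)$.

\begin{lem}\label{lem:harm}
$\|h\|_1\leq C\|h+2Ph\|_1+C\left|\int h(\omega)\,\omega\,d\sigma\right|$.
\end{lem}

\begin{proof}
As $P$ commutes with rotations, it acts on the spherical harmonics of degree $n$ as a scalar $\Lambda_n$. Testing on $(x_1+ix_2)^n$ at $(1,0,\dots,0)$ gives
\[
\Lambda_n=\E\Big(-\frac12+i\frac{\sqrt3}2\,\xi\Big)^n,
\]
where $\xi$ is a coordinate of a uniform unit vector of $\R^{d-1}$. Since $d\geq3$, we have $\E\xi^2\leq1/2$ and $\E\xi^4\leq3/8$. Hence
\[
\Lambda_0=1,\qquad\Lambda_1=-\tfrac12,\qquad\Lambda_2=\tfrac14-\tfrac34\E\xi^2\geq-\tfrac18,\qquad\Lambda_3=-\tfrac18+\tfrac98\E\xi^2\geq-\tfrac18,
\]
and $|\Lambda_n|\leq\E(\frac14+\frac34\xi^2)^2\leq\frac{59}{128}$ for $n\geq4$. So $1+2\Lambda_n\geq5/64$ for all $n\neq1$. Moreover $1-\xi^2\geq\xi'^2$ for a second coordinate $\xi'$, so that $|\Lambda_n|\leq\E e^{-3n\xi'^2/8}=O(n^{-1/2})$.

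The component of degree one of $h$ is controlled by the last term of the statement, and $I+2P$ annihilates it. We may therefore assume that it vanishes. With $g=h+2Ph$,
\[
h=\sum_{j=0}^{2d-1}(-2P)^jg+(2P)^{2d}h .
\]
The sum has norm at most $C\|g\|_1$. The harmonics of degree $n$ form a space of dimension $N_n=O(n^{d-2})$, and the projection of $g$ on it is bounded by $N_n\|g\|_1$. So the last term is bounded by
\[
\|g\|_1\sum_{n\neq1}\frac{N_n|2\Lambda_n|^{2d}}{1+2\Lambda_n}\leq C\|g\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
We may assume $\eps$ small. Here $o(1)$ tends to zero with $\eps$, uniformly in $A$. Let $K=\conv A$, translated so that its barycenter is $0$. The isodiametric inequality gives $\lambda(K\setminus A)\leq C\eps$. Its equality case and compactness give $B_{1-o(1)}\subset K\subset B_{1+o(1)}$. In particular, every outer normal at a point $x\in\partial K$ makes an angle $o(1)$ with $x$. Writing the radial function of $K$ as $1+h$, we get
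\[
\|h\|_\infty+\mathrm{Lip}(h)=o(1).
\]
It suffices to prove $\|h\|_1\leq C\eps$. The volume and the barycenter give $\int(1+h)^dd\sigma\geq1-C\eps$ and $\int(1+h)^{d+1}\omega\,d\sigma=0$. Hence
\[
\int h\,d\sigma\geq-C\eps-o(1)\|h\|_1,\qquad\Big|\int h\,\omega\,d\sigma\Big|\leq o(1)\|h\|_1 .
\]
Fix unit vectors with $v_1+v_2+v_3=0$. Let $Q$ be uniform in $SO(d)$, and set $\omega_i=Qv_i$, $h_i=h(\omega_i)$ and $M=(h_1+h_2+h_3)/3$. Then $\E[3M\mid\omega_1]=(h+2Ph)(\omega_1)$ and $\E|M|=2\E M_+-\int h\,d\sigma$. Lemma \ref{lem:harm} therefore gives
\begin{equation}\label{eq:Mplus}
\|h\|_1\leq C\,\E M_++C\eps .
\end{equation}

We now fit a triangle in $A$. Set
\[
p_i=(1+M)\omega_i+\frac23\sum_{j=1}^3h_j\omega_j,\qquad h^*=|h_1|+|h_2|+|h_3| .
\]
The points $p_i$ form an equilateral triangle of side $\sqrt3(1+M)$. Since $\omega_i\cdot\omega_j=-1/2$ for $i\neq j$, we have $p_i\cdot\omega_i=1+h_i$. Hence $|p_i|=1+h_i+O(h^{*2})$ and $|\hat p_i-\omega_i|=O(h^*)$. As $\mathrm{Lip}(h)=o(1)$, the point $p_i$ is within $o(1)h^*$ of the boundary point of $K$ in the direction $\hat p_i$.

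Let $g(\omega)\leq3$ be the distance from $(1+h(\omega))\omega$ to $A$. In the direction $\omega$, the outermost radial segment of $K$ of length $\min(g(\omega),1/2)$ has its interior outside $A$. So $\int g\,d\sigma\leq C\lambda(K\setminus A)\leq C\eps$. Replacing each $p_i$ by a nearest point of $A$ yields
\begin{equation}\label{eq:triangle}
\sqrt3+\eps\geq\delta_3(A)\geq\sqrt3(1+M)-o(1)h^*-\sum_{i=1}^3g(\hat p_i).
\end{equation}

We claim that the law of $\hat p_i$ is at most $C\sigma$. Let $U_v$ be the reflection in $v^\perp$, and set $\Psi(Q)=U_{\omega_i+\hat p_i}U_{\omega_i}Q\in SO(d)$. Then $\Psi(Q)v_i=\hat p_i$. The matrix $\Psi(Q)-Q$ is a smooth function of $Q$ and of $p_i-\omega_i$, which vanishes when $p_i-\omega_i=0$. The map $Q\mapsto p_i-\omega_i$ has supremum norm and Lipschitz constant $o(1)$. So $\Psi-\mathrm{id}$ is $o(1)$-Lipschitz for the Hilbert--Schmidt distance, and $\Psi$ has a $2$-Lipschitz inverse on its image. Haar measure is a multiple of the Hausdorff measure of dimension $d(d-1)/2$. The law of $\Psi(Q)$ is thus at most $2^{d(d-1)/2}$ times Haar measure, which proves the claim.

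Consequently $\E g(\hat p_i)\leq C\eps$, and (\ref{eq:triangle}) gives $\E M_+\leq C\eps+o(1)\|h\|_1$. We conclude with (\ref{eq:Mplus}).
\end{proof}

We now transfer this result to $\mu$. Since $\tau_s$ is homogeneous and (H) is invariant under dilations, \textit{we assume from now on that (H) holds and $R_\alpha=1$}.

\begin{lem}\label{lem:PL}
Let $K$ be a compact convex set of diameter $2\rho$.
\begin{itemize}
\item[(a)] $\mu(K)\leq\mu(B_\rho)$.
\item[(b)] If $1\leq R\leq\rho\leq2$ and $\mu(K)\geq\mu(B_R)$, then $|\int_K\phi\,d\mu|\leq C_\phi\sqrt{\rho-R}$ for every odd locally Lipschitz function $\phi$.
\end{itemize}
Moreover, let $A_n$ be compact sets with $\mu(A_n)\geq\mu(B_1)$ and $\limsup\delta_2(A_n)\leq2$. Then $d_H(A_n,B_1)\to0$ and $\lambda(A_n\triangle B_1)\to0$.
\end{lem}

\begin{proof}
If $x\in K$ and $y\in-K$, then $\frac{x+y}2\in B_\rho$. The Pr\'ekopa--Leindler inequality for $f1_K$, $f1_{-K}$ and $f1_{B_\rho}$ gives (a).

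For (b) we add an exponential tilt, as in \cite{Mau}. The set $K$ lies in a fixed centered ball, on which $V$ is uniformly convex and $\phi$ is Lipschitz. For $t\in\R$, set $u=e^{t\phi}f1_K$ and $v(y)=u(-y)$. For $x\in K$ and $y\in-K$,
\[
\sqrt{u(x)v(y)}\leq e^{\frac t2(\phi(x)-\phi(y))-c|x-y|^2}f\big(\tfrac{x+y}2\big)\leq e^{C_\phi t^2}f\big(\tfrac{x+y}2\big).
\]
Hence $\int_Ke^{t\phi}d\mu\leq e^{C_\phi t^2}\mu(B_\rho)$. By Jensen's inequality,
\[
\frac t{\mu(K)}\int_K\phi\,d\mu\leq C_\phi t^2+C(\rho-R).
\]
Optimizing in $t$ proves (b).

Finally, let $K$ be a limit point of the bounded sequence $\conv A_n$. It has diameter at most $2$ and mass at least $\mu(B_1)$. By (a), and (b) with $\rho=R=1$, the restriction of $\mu$ to $K$ is symmetric. So $K=-K\subset B_1$, and then $K=B_1$. Thus $\conv A_n\to B_1$ and $\mu(\conv A_n\setminus A_n)\to0$. Both conclusions follow, as $f$ is continuous and positive.
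\end{proof}

\begin{lem}\label{lem:mustab}
There is $\eta>0$ with the following property. Let $A$ be compact, with $\delta_2(A)\leq2+\eta$ and $\mu(A)=\mu(B_R)$ for some $R\geq1$. Set $\eps=\max(\delta_2(A)-2R,\ \delta_3(A)-\sqrt3R)$. Then there is $z$ such that
\[
\lambda(A\triangle B(z,R))+|z|^2\leq C\eps .
\]
\end{lem}

\begin{proof}
Here $o(1)$ tends to zero with $\eta$. Let $K=\conv A$, with radial function $R+h$. By Lemma \ref{lem:PL}, $\eps\geq0$, and $R-1$, $\eps$ and $\|h\|_\infty$ are $o(1)$. The same lemma gives $\mu(K)\leq\mu(B_{R+\eps/2})$, so $\lambda(K\setminus A)\leq C\eps$.

Set $J=\int h^2d\sigma$. In polar coordinates, $\mu(K)\geq\mu(B_R)$ gives $\int f(R\omega)h(\omega)\,d\sigma\geq-CJ$. The function $\chi(\omega)=\eps-h(\omega)-h(-\omega)$ is nonnegative, because $\delta_2(K)\leq2R+\eps$. Since $f$ is even,
\[
c\int\chi\,d\sigma\leq\int f(R\omega)\chi(\omega)\,d\sigma\leq C(\eps+J).
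\]
So $\int h\,d\sigma\geq-C(\eps+J)$, and $\lambda(A)\geq\lambda(B_R)-C(\eps+J)$. Theorem \ref{thm:stab}, applied to $A/R$, provides $z$ with
\[
a:=\lambda(K\triangle B(z,R))\leq C(\eps+J)=o(1).
\]
Lemma \ref{lem:PL}(b) with $\phi(x)=x_i/f(x)$ gives $|\int_Kx\,dx|\leq C\sqrt\eps$. Hence $|z|\leq C(\sqrt\eps+a)$.

Let $R+h_z$ be the radial function of $B(z,R)$. Then $\|h_z\|_\infty\leq|z|$, $\|h-h_z\|_1\leq Ca$ and $\|h-h_z\|_\infty=o(1)$. Thus $J\leq2|z|^2+o(1)a\leq C\eps+o(1)a$. It follows that $a\leq C\eps$, and then $|z|^2\leq C\eps$.
\end{proof}

\subsection{Shells}

\begin{proof}[Proof of Theorem \ref{thm:shell}]
Let $A$ be any compact set with $\mu(A)\geq1-\alpha$ and $\tau_s(A)\leq\tau_s(B_1)$. Here $o(1)$ refers to $s\to\infty$, uniformly in $A$. By (\ref{eq:tail}), $\delta_2(A)\leq\tau_s(B_1)^{1/s}=2+o(1)$. By Lemma \ref{lem:PL}, $d_H(A,B_1)$ and $\lambda(A\triangle B_1)$ are $o(1)$.

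\medskip\noindent\textit{Step 1: the competing shell.}
Set $A^+=A\cup B_{1/2}$ and $D=B_{1/2}\setminus A$. Define $R\geq1$ and $r\geq0$ by
\[
\mu(B_R)=\mu(A^+),\qquad\mu(B_r)=\mu(D).
\]
Then $R=1+o(1)$ and $r=o(1)$, and the shell $S=S(r,R)$ has the same mass as $A$. Set
\[
e_k=\delta_k(A)-\delta_k(S),\qquad\eps=\max(e_2,e_3),\qquad G=\max(e_m,0).
\]
We shall bound every $e_k$ from below in terms of $\eps$ and $G$.

\medskip\noindent\textit{Step 2: the outer boundary.}
By Lemma \ref{lem:kiss}(c), $\delta_k(S)=b_kR$ for $k\leq\kappa$. A point of $B_{1/2}$ is within $3/2+o(1)$ of every point of $A^+$, whereas $\delta_3(A)=\sqrt3+o(1)$. So $A$ and $A^+$ have the same $\delta_2$ and $\delta_3$. Lemma \ref{lem:PL}(a) gives $e_2\geq0$, and Lemma \ref{lem:mustab} gives $z=o(1)$ with
\begin{equation}\label{eq:outer}
\lambda(B(z,R)\setminus A^+)+|z|^2\leq C\eps .
\end{equation}
Let $q$ be the function of Lemma \ref{lem:rot} for $A$ and $z$. Spheres of center $z$ and radius at least $2R/3$ miss $B_{1/2}$. So (\ref{eq:outer}) and Lemma \ref{lem:rot}(b) give
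\begin{equation}\label{eq:low}
\int_{2R/3}^Rq\leq C\eps,\qquad e_k\geq-C\eps\quad\text{for }k\leq\kappa .
\end{equation}

\medskip\noindent\textit{Step 3: the mass of the hole.}
Set $\beta=\int_0^r(1-q)$. We claim that
\begin{equation}\label{eq:beta}
\int_r^Rq\leq C(\beta+\eps).
\end{equation}
Since $f$ is even and $C^2$,
\[
\mu(D)-\mu(B(z,r))=\int_{B_r}\Big(f(x)-\frac{f(x+z)+f(x-z)}2\Big)dx\leq Cr^d|z|^2\leq Cr^d\eps .
\]
As $B(z,r)\subset B_{1/2}$, it follows that
\[
\mu(D\setminus B(z,r))\leq\mu(A\cap B(z,r))+Cr^d\eps\leq Cr^{d-1}(\beta+\eps).
\]
Up to a constant factor, $\int_r^Rq$ is the integral of $|x-z|^{1-d}$ over $(z+S)\setminus A$. The part of this set outside $B_{1/2}$ contributes at most $C\eps$, by (\ref{eq:outer}). The remaining part lies in $D$. It is null if $r=0$, and otherwise contributes at most $r^{1-d}\lambda(D\setminus B(z,r))$. This proves (\ref{eq:beta}).

\medskip\noindent\textit{Step 4: the shape of the hole.}
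Let $0<\rho<r-4G$ and $u=(r-\rho)/8$. By Lemma \ref{lem:psi}, there is a configuration made of one point of norm $\rho$ and $\kappa$ points of norm $R$, with gap
\[
R\psi(\rho/R)\geq\delta_m(S)+(r-\rho)/2 .
\]
Move the $\kappa$ outer points inwards by $u$. The gap remains at least $\delta_m(S)+(r-\rho)/4$, which exceeds $\delta_m(S)+G\geq\delta_m(A)$. By Lemma \ref{lem:rot}(a),
\[
1-q(\rho)\leq\kappa\,q\big(R-(r-\rho)/8\big).
\]
Integrating in $\rho$ and using (\ref{eq:low}) gives $\beta\leq4G+C\eps$. This bound is trivial if $r\leq4G$. With (\ref{eq:beta}) and Lemma \ref{lem:rot}(b), we obtain
\begin{equation}\label{eq:all}
\int_r^Rq\leq C(G+\eps),\qquad e_k\geq-Ck(G+\eps)\quad\text{for all }k .
\end{equation}
In particular $e_m\geq G-C\eps$, since either $e_m=G$ or $G=0$.

\medskip\noindent\textit{Step 5: summation.}
By convexity, $\tau_s(A)-\tau_s(S)\geq s\sum_k\delta_k(S)^{s-1}e_k$. Using $\delta_k(S)\leq b_kR$, (\ref{eq:low}), (\ref{eq:all}) and (\ref{eq:tail}), we get
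\[
\frac{\tau_s(A)-\tau_s(S)}{sR^{s-1}}\geq2^{s-1}e_2+3^{(s-1)/2}e_3-Cb_4^s\,\eps+\big(\psi(r/R)^{s-1}-Cb_{m+1}^s\big)G .
\]
For large $s$, the first two terms add up to at least $3^{(s-1)/2}\eps$. Indeed, if $\eps=e_3$ we use $e_2\geq0$, and if $\eps=e_2$ we use $e_3\geq-C\eps$. Moreover $b_4<\sqrt3$, $b_{m+1}<1$ and $\psi(r/R)=1-o(1)$. So, for large $s$,
\[
\frac{\tau_s(A)-\tau_s(S)}{sR^{s-1}}\geq\frac12\,3^{(s-1)/2}\eps+\frac12\,\psi(r/R)^{s-1}G .
\]
Suppose that $\tau_s(A)\leq\tau_s(S)$. Then $\eps=G=0$. By (\ref{eq:outer}) and (\ref{eq:all}), $z=0$ and $\lambda(S\setminus A)=0$. Since $A$ is closed, $S\subset A$. Since $\tau_s$ is strictly increasing, $A=S$.

Every smallest set is therefore a shell. Its mass is $1-\alpha$, or else it could be shrunk. Its inner radius is positive by Theorem \ref{thm:ball}.

\medskip\noindent\textit{Step 6: the inner radius.}
The shells of mass $1-\alpha$ close to $B_1$ are the sets $R(\eta)S(\eta,1)$, with $\eta\geq0$ small and $\mu(B_{R(\eta)})-\mu(B_{\eta R(\eta)})=1-\alpha$. Implicit differentiation gives
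\[
\frac{R'(\eta)}{R(\eta)}\sim\frac{f(0)}{\bar f(1)}\,\eta^{d-1}\qquad\text{as }\eta\to0 .
\]
The size of such a shell is $R(\eta)^sT(\eta)$, where
\[
T(\eta)=\sum_{k=2}^\kappa b_k^s+\psi(\eta)^s+\sum_{k>m}\delta_k(S(\eta,1))^s=(1+o(1))2^s .
\]
By (\ref{eq:tail}), the last sum is $Csb_{m+1}^s$-Lipschitz in $\eta$. A smallest set corresponds to a local minimum at some $\eta>0$, with $\eta=o(1)$. Comparing with values on both sides of $\eta$ gives
\[
\Big|\frac{R'(\eta)}{R(\eta)}\,T(\eta)+\psi(\eta)^{s-1}\psi'(\eta)\Big|\leq Cb_{m+1}^s=o(1).
\]
This first shows that $\eta^{d-1}=O(2^{-s})$, so that $\psi(\eta)^{s-1}\to1$. Lemma \ref{lem:psi} then yields $2^s\eta^{d-1}f(0)/\bar f(1)\to c_d$. Since $r=\eta R(\eta)$, the theorem follows.
\end{proof}

\begin{rem}[Variants]\label{rem:variants}
If $A$ is convex in the proof above, it contains $B_{1/2}$. Then $r=0$ and $\tau_s(A)\leq\tau_s(B_1)\leq\tau_s(S)$, so Step 5 gives $A=S=B_1$.

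If $\mu$ is replaced by $\lambda$, the isodiametric inequality replaces Lemma \ref{lem:PL}, after a translation of $A$, and Theorem \ref{thm:stab} replaces Lemma \ref{lem:mustab}. We still have $z=o(1)$. The bound on $|z|^2$ is not needed in Step 3, since $\lambda(B(z,r))=\lambda(B_r)$. Step 5 gives $A=z+S$, and Step 6 applies with $f=1$.
\end{rem}

\subsection{Symmetry breaking}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
With $R_\alpha=1$, the density is $f_0e^{-\ell|x|^2}$, where $\ell=\log(1/\alpha)$. It equals $\alpha f_0$ on the unit circle. Recall that $m=7$ and $b_8<1$. Set
\[
\Theta(A)=\frac{2^s}s\big(\tau_s(A)-\tau_s(B_1)\big),\qquad\Delta=6-\alpha(24+\ell)>0 .
\]

\medskip\noindent\textit{Step 1: symmetric sets.}
Let $A=-A$, with $\mu(A)\geq1-\alpha$ and $\Theta(A)<0$. Set $R=\max_{x\in A}|x|$. Then $\delta_2(A)=2R$, so $1<R\leq1+o(1)$. Define $\rho>0$ by $\mu(B_\rho)=\mu(B_R)-\mu(B_1)$. Then
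\[
R-1=(1+o(1))\frac{\rho^2}{2\alpha},\qquad\mu(B_R\setminus A)\leq\mu(B_\rho).
\]
Hence $d_H(A,B_R)\leq C\rho$ and $\int_{2R/3}^Rq\leq C\rho^2$, where $q$ is taken with $z=0$. It follows that $\delta_k(A)\geq b_k-C\rho$ for all $k$ and, by Lemma \ref{lem:rot}(b), that $\delta_k(A)\geq b_k-C\rho^2$ for $k\leq6$.

Fix $\eta>0$ and suppose that $\delta_7(A)<1-(c_2+2\eta)\rho$. Let $0<t\leq(1+\eta)\rho$ and $0<u\leq\eta\rho$. Take a centered regular hexagon of radius $R-u$, and a point of norm $t$ in the direction of the midpoint of a side. The gap of these seven points is at least $1-u-c_2t>\delta_7(A)$. So $1-q(t)\leq6q(R-u)$, and averaging in $u$ gives $1-q(t)\leq C\rho/\eta=o(1)$. Then $\mu(B_R\setminus A)\geq(1-o(1))\mu(B_{(1+\eta)\rho})$, which is impossible for large $s$. Hence $\delta_7(A)\geq1-(c_2+o(1))\rho$.

Set $y=2^s\rho$. By convexity of $x\mapsto x^s$ and (\ref{eq:tail}),
\begin{align}
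\Theta(A)&\geq2^s\Big(2^s(R-1)-C3^{s/2}\rho^2-(c_2+o(1))\rho-Cb_8^s\rho\Big)\nonumber\\
&=(1+o(1))\frac{y^2}{2\alpha}-(c_2+o(1))y\ \geq\ -\frac{\alpha c_2^2}2-o(1).\label{eq:sym}
\end{align}

\medskip\noindent\textit{Step 2: a competitor.}
Identify $\R^2$ with $\mathbb{C}$. Fix $0<\nu\leq1/10$ so small that $\phi\mapsto e^{i\phi}-\nu e^{-6i\phi}$ is a convex curve. Set $r=\alpha c_22^{-s}$ and $a=\nu r$. Let $D$ be the open convex set bounded by the curve $\phi\mapsto re^{i\phi}-ae^{-6i\phi}$. It has area $\pi(r^2-6a^2)$ and contains all points of norm less than $r-a$.

Let $K$ be the convex body with support function $h(\theta)=1+a\cos7\theta$. It has constant width, and diameter $2$. Its area is $\frac12\int_0^{2\pi}(h^2-h'^2)=\pi-24\pi a^2$. Its radial function is $1+a\cos7\theta+O(a^2)$. Expanding the density to first order at the unit circle gives
\[
\mu(K)=1-\alpha-\pi\alpha f_0(24+\ell)a^2+O(a^3).
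\]
The set $A_0=K\setminus D$ therefore has mass $1-\alpha-\pi f_0r^2(1-\nu^2\Delta)+o(r^2)$. So $A_1=(1+t)A_0$ has mass $1-\alpha$ for some
\begin{equation}\label{eq:t}
t=\frac{r^2}{2\alpha}\big(1-\nu^2\Delta+o(1)\big).
\end{equation}

\medskip\noindent\textit{Step 3: its configurations.}
We claim that
\begin{equation}\label{eq:comp}
\delta_k(A_0)\leq b_k+O(r^2)\quad\text{for }3\leq k\leq6,\qquad\delta_7(A_0)\leq1-(c_2-o(1))r .
\end{equation}
Optimal configurations of $A_0$ are within $o(1)$ of optimal configurations of $B_1$, which we first list. For $3\leq k\leq6$, Lemma \ref{lem:kiss}(c) gives $b_k=2\sin(\pi/k)$. If an optimal configuration avoids the origin, then by (\ref{eq:bow}) its directions form a regular $k$-gon. Two consecutive points $x,y$ lie in the triangle with vertices $0,\hat x,\hat y$. The diameter $b_k$ of this triangle is attained only at vertices, so $x$ and $y$ are unit vectors. The origin can occur only for $k\geq6$. For $k=7$, Lemma \ref{lem:kiss}(b) applies. This leaves three cases.

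\smallskip
\textit{Near a regular $k$-gon, $3\leq k\leq6$.} Write the points as $t_je^{i\theta_j}$, with $\theta_j=\theta+2\pi j/k+\zeta_j$ and $\sum_j\zeta_j=0$. The gap is at most $L/k$, where $L$ is the perimeter of the polygon. At the regular polygon, $\partial L/\partial t_j=b_k>0$. To bound $L$ from above we may thus move the points radially to $\partial K$. By Taylor's formula and the strict concavity of the sine,
\[
L\leq kb_k-c|\zeta|^2+b_ka\sum_j\cos7\theta_j+O(a|\zeta|+a^2).
\]
Since $k$ does not divide $7$, we have $\sum_j\cos7\theta_j=O(|\zeta|)$. So $L\leq kb_k+O(a^2)$.

\smallskip
\textit{Six points, one of which is $x=o(1)$.} The angles between consecutive outer points are at least $\pi/3-o(1)$, hence at most $2\pi/3+o(1)$. One outer point $y$ thus satisfies $\hat x\cdot y\geq1/2-o(1)$. As $|x|\geq r-a$ and $a\leq r/10$,
\[
|x-y|^2\leq(1+a)^2-(1-o(1))(r-a)<1 .
\]

\smallskip
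\textit{Seven points, $x=o(1)$ and $y_j=u_j+o(1)$, with $u_j=e^{i(\theta+j\pi/3)}$.} Set $z_\theta=ae^{-6i\theta}$. Then $z_\theta\cdot u_j=a\cos7(\theta+j\pi/3)$, so $|y_j|\leq1+z_\theta\cdot u_j+o(a)$. With $F(x)=\max_j(x-z_\theta)\cdot u_j$, we get
\[
\min_j|y_j-x|\leq1-F(x)+o(|x|+a).
\]
The hexagon $\{F\leq c_2r\}$ has vertices $z_\theta+re^{i\phi}$, with $\phi=\theta+\pi/6+j\pi/3$. For these angles $z_\theta=-ae^{-6i\phi}$, so the vertices lie on $\partial D$. By convexity, the interior of the hexagon lies in $D$. As $x\notin D$, we have $F(x)\geq c_2r$. Also $F(x)\geq c_2|x-z_\theta|$, so $|x|+a=O(F(x))$. The gap is therefore at most $1-(1-o(1))F(x)\leq1-(c_2-o(1))r$. This proves (\ref{eq:comp}).

\medskip\noindent\textit{Step 4: comparison.}
We also have $\delta_2(A_0)=2$, and $\delta_k(A_0)\leq(1+a)b_k$ for $k\geq8$. Since $3^{s/2}r\to0$ and $b_8<1$, (\ref{eq:comp}) gives $\tau_s(A_0)\leq\tau_s(B_1)-s(c_2-o(1))r$. Now $\tau_s(A_1)=(1+t)^s\tau_s(A_0)$ and $\tau_s(B_1)=(1+o(1))2^s$. By (\ref{eq:t}),
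\[
\Theta(A_1)\leq4^st-2^sc_2r+o(1)=-\frac{\alpha c_2^2}2(1+\nu^2\Delta)+o(1).
\]
For large $s$, this is negative and smaller than the bound (\ref{eq:sym}). So no symmetric set is smallest. The rotations preserving a smallest set then form a proper closed subgroup of the circle, which is finite. Its rotated copies give infinitely many smallest sets.
\end{proof}

\section{Conclusion}

Smallest sets for packing sizes can differ from level sets even for Gaussian measures. For large $s$ and $d\geq3$, they stay round whatever the covariance, and they exclude the mode. In the plane they can lose the symmetry of the measure.

Theorem \ref{thm:ball} holds for every $s>d$, but we determine the shape only for $s\geq s_0$. Our argument gives no value for $s_0$, since it uses compactness and the quantity $1-b_{\kappa+2}$. We have not shown that the inner radius is unique for a given $s$. The shape for moderate $s$, and the exact shape in the plane, remain open.

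\end{document}
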